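\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-negative matrix factorization with missing entries is
ill-posed whenever generic completion is possible}
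\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fully observed tensor always has a best non-negative approximation of
a given rank. We ask for which sets of observed entries, and which
ranks, this remains true. For matrices we treat every connected mask
with at least one missing entry. At all ranks but at most one, an optimum
exists for all data if and only if the model interpolates all
non-negative data. At every rank, either an open set of real data has no
optimum, or the model approximates arbitrary non-negative data outside
two entries. The first alternative holds whenever the mask determines a
generic matrix of that rank up to finitely many completions. For tensors
of any order, we prove the characterization at all ranks on masks without
cycles of length at most four. We also prove failure on an open set for
large random incomplete masks, at moderate rank, once the observations
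outnumber the parameters by a fixed factor. These open sets consist of
data with some negative entries, and correspond to non-negative
counterexamples with zeros. For a smaller class of masks we obtain open
sets of strictly positive data.
\end{abstract}

\begin{IEEEkeywords}
Non-negative factorization, missing values, matrix completion,
CP decomposition, ill-posedness.
\end{IEEEkeywords}

\section{Introduction}
Low-rank non-negative models are routinely fitted to incomplete data by
minimizing the squared error over the observed entries. One reason for
imposing non-negativity is that it prevents components from diverging. A
real tensor may have no best approximation of a given rank, even on a set
of positive volume \cite{dSL08}, whereas a best non-negative
approximation always exists \cite{LC09}. The latter result needs all the
entries. Durand, Roueff, Jicquel and Paul \cite{DRJP22} addressed
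incomplete data by adding smoothness penalties, and found the exact
condition under which the penalized criterion is coercive. Without a
penalty, their condition says that nothing is missing.

Coercivity is only a means of obtaining an optimum, so this leaves the
original question open. Given a set of observed entries and a rank, does
an optimum exist for all data, or at least for almost all data? One might
expect a positive answer when the observed entries are numerous and well
spread.

We show that the opposite holds. Take any connected matrix mask with a
missing entry. If an optimum exists for almost all real data, then the
model can approximate \emph{arbitrary} non-negative values on all the
observed entries except two. It also has more degrees of freedom than
there are observations. Thus no incomplete mask offers both almost sure
existence of the optimum and generic recovery of the missing entries.
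This settles the question for every matrix mask at all ranks, apart from
at most one rank per connected component. For tensors we settle it on
masks without short cycles, and we treat random masks at moderate rank.
We also obtain cases in which the condition of \cite{DRJP22} is necessary
for the mere existence of a penalized optimum.

The proof uses existence itself as a tool. An isolated positive entry
forces one component to vanish on the neighboring rows and columns. In
the limit, that component can fit an extra row at no cost. If optima
exist, the limit has an exact factorization of the same rank, and the
operation can be repeated. Each repetition consumes an isolated entry,
but a single missing entry suffices to produce new ones indefinitely.

\subsection{Related work}
Weighted least squares is a standard way to handle missing values in
tensor models \cite{TB05,ADKM11}. It is known that the infimum need not
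be attained. Gillis and Glineur \cite{GG11} give a $2\times2$ example in
rank one, and Tanner, Thompson and Vary \cite{TTV19} construct families
of examples for robust PCA and matrix completion. Davidson and Wolkowicz
\cite{DW16} study the closedness of coordinate projections of positive
semidefinite matrices of bounded rank. In rank one the model is toric.
The difference between a factorization and a limit of factorizations is
then described in \cite{GMS06}; see also \cite{KKKR17}. Completions of
small non-negative rank are studied in \cite{KM26}, generic and typical
completion ranks in \cite{BBS20}, and generic completability in
\cite{KTT15}. To our knowledge, no earlier result decides the existence
question for arbitrary masks at a prescribed non-negative rank above one.

Three of our ingredients are classical: the rescaling that underlies the
example of \cite{GG11}, the fooling-set argument \cite{KN97}, and the
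Jacobian test for completability \cite{KTT15}. The new step is the
iteration in Proposition~\ref{prop:main}.

\subsection{Notation}
Let $\cI=\prod_{n=1}^N\{1,\dots,I_n\}$ with $N\ge2$. A \emph{vertex} is a
pair $(n,i)$ with $1\le i\le I_n$, and $V$ is the set of vertices. We
identify an entry $e\in\cI$ with the set of its $N$ vertices. A
\emph{mask} is a set $\Omega\subset\cI$ of observed entries. It is
\emph{incomplete} if $\Omega\ne\cI$. For $U\subset V$, we write
$\Omega_U$ for the set of observed entries having no vertex in $U$. For
$T\subset\Omega$, the \emph{face} $\cF_T\subset\rset_+^\Omega$ is the set
of arrays that are positive on $T$ and zero elsewhere.

When $N=2$, the vertices are the rows and columns, and $\Omega$ is the
edge set of a bipartite graph on $V$. We write $xy$ for the entry with
vertices $x$ and $y$. The mask is \emph{connected} if this graph is
connected.

Section~\ref{sec:loss} defines the problem and Section~\ref{sec:main}
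states the results. Examples follow in Section~\ref{sec:ex}. All proofs
are in Section~\ref{sec:proofs}.

\section{Loss and interpolation ranks}\label{sec:loss}
A \emph{factorization} of rank $R\ge1$ is a family $\bA$ of numbers
$a_r(x)\ge0$, for $1\le r\le R$ and $x\in V$. We call $a_r$ its $r$-th
\emph{component}. It represents the array
\begin{equation}\label{eq:model}
 M_e(\bA)=\sum_{r=1}^R\prod_{x\in e}a_r(x),\qquad e\in\Omega .
\end{equation}
Let $\cS_R\subset\rset_+^\Omega$ be the set of these arrays and $\cC_R$
its closure. Fix weights $W_e>0$ on $\Omega$. For data
$\bX\in\rset^\Omega$ we consider
\begin{equation}\label{eq:pb}
 \min_{\bA}\ L_\bW(\bA),\quad
 L_\bW(\bA)=\sum_{e\in\Omega}W_e^2\big(X_e-M_e(\bA)\big)^2 .
\end{equation}
As in \cite{DRJP22}, the data are real, which allows additive noise.
Problem~\eqref{eq:pb} has a global minimizer for all $\bX$ if and only if
$\cS_R$ is closed. Indeed, a closed set contains a nearest point to any
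$\bX$, while for $\bX\in\cC_R\setminus\cS_R$ the infimum is zero and is
not attained.

The \emph{approximate} and \emph{exact interpolation ranks} of $\Omega$
are
\[
 \beta=\min\{R:\cC_R=\rset_+^\Omega\},\quad
 \rho=\min\{R:\cS_R=\rset_+^\Omega\}.
\]
They are finite and $\beta\le\rho$. For $R\ge\rho$ an optimum exists for
a trivial reason: the model reproduces the positive part of any data.

We will prove non-existence in the following stable form.

\begin{definition}
The mask $\Omega$ is \emph{obstructed at rank $R$} if
$\cC_R\setminus\cS_R$ contains a non-empty relatively open subset of some
face $\cF_T$.
\end{definition}

\begin{lemma}\label{lem:obs}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Omega$ is obstructed at rank $R$, there is a non-empty open
set of data $\bX\in\rset^\Omega$ for which \eqref{eq:pb} has no global
minimizer, whatever the weights.
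\item If $\Omega_U$ is obstructed at rank $R$ for some $U\subset V$, then
so is $\Omega$. In particular, a tensor mask is obstructed as soon as one
of its matrix slices is.
\end{enumerate}
\end{lemma}

On an obstructed mask, the least squares estimator therefore fails to
exist with positive probability under independent Gaussian noise, for
every signal and every positive noise level. The obstruction is not
specific to squared error. It is invariant under scaling, so it contains
integer arrays. For those counts, the generalized Kullback--Leibler
divergence has infimum zero and no minimizer.

\section{Existence of a global optimum}\label{sec:main}
\subsection{Matrices}
For $N=2$, Problem~\eqref{eq:pb} splits over the connected components of
the mask. A fully observed component always has an optimum \cite{LC09}.
It remains to consider connected incomplete masks.

\begin{theorem}\label{thm:main}
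Let $N=2$ and let $\Omega$ be connected and incomplete. If $\Omega$ is
not obstructed at rank $R$, then all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item There are $e,f\in\Omega$ such that the projection of $\cS_R$ is
dense in $\rset_+^{\Omega\setminus\{e,f\}}$.
\item $R\ge\beta-1$.
\item If $R\le\min(I_1,I_2)$, then $|\Omega|<R(I_1+I_2-R)$.
\item Some row or column has at most $R+1$ observed entries.
\end{enumerate}
In particular, they hold if \eqref{eq:pb} has a global minimizer for
almost every $\bX\in\rset^\Omega$.
\end{theorem}

Assertion (ii) gives the characterization.

\begin{corollary}\label{cor:class}
Let $N=2$, let $\Omega$ be connected and incomplete, and let
$R\ne\beta-1$. Then \eqref{eq:pb} has a global minimizer for all data if
and only if $R\ge\rho$. If $R\le\beta-2$, it has none on a non-empty open
set of real data.
\end{corollary}

The other assertions also constrain the rank $\beta-1$. The next
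consequence has no exceptional rank.

\begin{corollary}\label{cor:compl}
Let $N=2$ and $R\le\min(I_1,I_2)$. Suppose that $\Omega$ is incomplete,
and that a generic matrix of rank $R$ is determined, up to finitely many
matrices of that rank, by its entries in $\Omega$. Then $\Omega$ is
obstructed at rank $R$.
\end{corollary}

The counterexamples supplied by an obstruction have zero or negative
entries. The following complement shows that strictly positive data are
not safe either. It covers, for instance, a single missing entry and any
rank $2\le R<\min(I_1,I_2)$.

\begin{proposition}\label{prop:pos}
Let $N=2$ and $R\ge2$. Suppose that $R-1$ rows and $R-1$ columns are
fully observed, and that deleting them leaves a connected incomplete
mask. Then \eqref{eq:pb} has no global minimizer on a non-empty open set
of strictly positive data.
\end{proposition}

\subsection{Tensors}
By Lemma~\ref{lem:obs}, Theorem~\ref{thm:main} applies to every connected
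incomplete slice of a tensor mask. Sparse masks need another argument,
because their slices are nearly empty. A \emph{cycle of length}
$\ell\ge2$ consists of distinct vertices $x_1,\dots,x_\ell$ and distinct
observed entries $e_1,\dots,e_\ell$ with $x_k,x_{k+1}\in e_k$, where
$x_{\ell+1}=x_1$.

\begin{theorem}\label{thm:girth}
Let $N\ge2$ and suppose that $\Omega$ has no cycle of length $2$, $3$ or
$4$. Then $\Omega$ is obstructed at every rank $R<\beta$. Moreover, for
every $R$, Problem~\eqref{eq:pb} has a global minimizer for all data if
and only if $R\ge\rho$.
\end{theorem}

Together, the two theorems cover random masks at all densities, from just
above the number of parameters up to nearly full observation.

\begin{theorem}\label{thm:random}
Fix $N\ge2$ and $\delta>0$, and let $I_1=\dots=I_N=I\to\infty$. Observe
each entry independently with probability $p=p(I)$. Suppose that
$1\le R\le I^{1/(8N)}$ and
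\[
 pI^N\ge(1+\delta)NRI,\qquad (1-p)I^N\to\infty .
\]
Then, with probability tending to one, the mask is obstructed at rank
$R$.
\end{theorem}

\subsection{Penalized criteria}
The criterion of \cite{DRJP22} is
\[
 f_{\bW,\balpha}=L_\bW+\sum_{n=1}^N\alpha_n\sum_{r=1}^R
 \lambda_r^d\,\mu_n\big(\tilde{\mathbf a}_r^{(n)}\big)^q .
\]
Here $d\ge q\ge1$, $\alpha_n\ge0$, the $\mu_n$ are semi-norms, and the
$r$-th term of \eqref{eq:model} is written as $\lambda_r$ times the outer
product of normalized factors $\tilde{\mathbf a}_r^{(n)}$. Their
admissibility condition (AC) is equivalent to the following: $\mu_n$
vanishes at some non-zero non-negative vector, and every such vector is
strictly positive. Total variation semi-norms satisfy it.

Let $\Omega^{\balpha}$ be the projection of $\Omega$ onto the modes with
$\alpha_n=0$. Suppose that (AC) holds in the other modes. Theorem~III.1
of \cite{DRJP22} states that the normalized criterion is coercive if and
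only if $\Omega^{\balpha}$ is complete, and that a global minimizer then
exists. We obtain a converse for existence.

\begin{corollary}\label{cor:pen}
Assume (AC) in the penalized modes. If $\Omega^{\balpha}$ is obstructed
at rank $R$, then $f_{\bW,\balpha}$ has no global minimizer for some
non-negative data.

In particular, suppose that the unpenalized modes are $1$ and $2$, that
$R\le\min(I_1,I_2)$, and that $\Omega^{\balpha}$ is connected with at
least $R(I_1+I_2-R)$ entries. Then a global minimizer exists for all data
if and only if $\Omega^{\balpha}$ is complete.
\end{corollary}

\section{Examples}\label{sec:ex}
The basic example, as in \cite{GG11}, is
\begin{equation}\label{eq:basic}
 \begin{pmatrix}1&?\\0&1\end{pmatrix},
 \quad\text{approximated by}\quad
 \begin{pmatrix}1&1/\eps\\ \eps&1\end{pmatrix}.
\end{equation}
One component approximates these data, but an exact fit needs two. Every
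connected incomplete matrix mask contains this pattern. By itself it
obstructs only rank one, since a second component repairs it. The content
of Theorem~\ref{thm:main} is that such a repair cannot always be
available unless the model fits nearly everything.

Next, take a $3\times3$ matrix whose diagonal is missing. The mask is a
cycle of length six. By Lemma~\ref{lem:star}, one component approximates
any non-negative data on the first row and column. A second one fits the
two remaining entries, so $\beta\le2$. On the other hand, data supported
exactly on three disjoint entries need three components. The mask is
therefore obstructed at rank two, although it has only six entries for
eight degrees of freedom.

Finally, the synthetic experiments of \cite{DRJP22} use $I=50$, $R=5$ and
up to $70\%$ of missing entries. A slice then has on average at least
$750$ observed entries, whereas $R(2I-R)=475$. One connected incomplete
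slice with at least $475$ entries suffices for the unpenalized fit to
fail to exist with positive probability.

\section{Conclusion}
On connected incomplete matrix masks, non-negativity guarantees an
optimum only when the model is at, or within two entries of,
interpolation. Wherever generic completion is possible, a guarantee of
existence has to come from a penalty, a constraint or an assumption on
the data.

Several questions remain. We have not decided the rank $R=\beta-1$ for
all matrix masks containing a cycle of length four. We do not classify
arbitrary tensor masks, and Proposition~\ref{prop:pos} treats strictly
positive data only for a class of masks. We also give no lower bound on
the probability of failure, which may be small for a given signal.

\section{Proofs}\label{sec:proofs}
We use standard facts on semialgebraic sets \cite{BCR98}. Polynomial
images and closures are semialgebraic and do not increase dimension. A
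semialgebraic set of full dimension has non-empty interior.

\subsection{Preliminary results}
\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Let $O\subset\cC_R\setminus\cS_R$ be non-empty and open in $\cF_T$.
Consider the data $\bX$ that agree on $T$ with some $\bM\in O$ and are
negative on $\Omega\setminus T$. They form an open set. The unique
minimizer of the loss over $\rset_+^\Omega$ is $\bM$. Since
$\bM\in\cC_R$, the infimum over $\cS_R$ equals the loss at $\bM$. Since
$\bM\notin\cS_R$, it is not attained. This proves (i).

An array on $\Omega_U$ has a factorization of rank $R$ if and only if its
extension by zero to $\Omega$ has one, because all components can be set
to zero on $U$. The same holds for limits of factorizations, which proves
(ii). A matrix slice is obtained by putting in $U$ all but one vertex of
each of the other modes.
\end{proof}

In the rest of this subsection, $N=2$. We say that component $r$ of a
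factorization is \emph{idle at} $x$ if $a_r(y)=0$ for every neighbor $y$
of $x$. A \emph{star at} $x$ is an element of $\rset_+^\Omega$ supported
on edges containing $x$.

\begin{lemma}\label{lem:star}
Consider a rank-$R$ factorization of $\bM$ whose component $r$ is idle at
$x$, and let $\bG$ be a star at $x$. Then $\bM+\bG\in\cC_R$.

Suppose also that component $s$ is idle at $z\ne x$, and let $\bH$ be a
star at $z$. Then $\bM+\bG+\bH\in\cC_R$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $r\ne s$.
\item $x$ and $z$ are on opposite sides and $xz\notin\Omega$.
\item $x$ and $z$ are on the same side, and $xw\notin\Omega$ whenever
$H_{zw}>0$.
\end{enumerate}
If $r=s$ and $xz\in\Omega$, then $\bM+\bG+\bH$ can be approximated on
$\Omega\setminus\{xz\}$ by modifying component $r$ alone.
\end{lemma}

\begin{proof}
Add $\eps^{-2}$ to $a_r(x)$, and $\eps^2G_{xy}$ to $a_r(y)$ for each
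neighbor $y$ of $x$. On observed entries the large increment multiplies
only zeros of the original factors, because $r$ is idle at $x$. Hence the
represented array becomes $\bM+\bG+O(\eps^2)$, which proves the first
claim.

Now also add $\eps^{-1}$ to $a_s(z)$, and $\eps H_{zw}$ to $a_s(w)$ for
each neighbor $w$ of $z$. By bilinearity, the array becomes
$\bM+\bG+\bH+O(\eps)$ plus the cross terms between the two modifications.
There are none if $r\ne s$. If $x$ and $z$ are on opposite sides, they
are $O(\eps^3)$ except at the entry $xz$. If $x$ and $z$ are on the same
side, they are $\eps G_{xy}$ at $zy$ and $\eps^{-1}H_{zw}$ at $xw$.
Letting $\eps\to0$ gives all the remaining claims.
\end{proof}

For $U\subset V$ and a set $K\subset\Omega$ of edges with both ends in
$U$, consider the property
\[
 \mathsf P(U,K):\qquad \cF_{\Omega_U\cup K}\subset\cC_R .
\]
It says that arbitrary positive data can be approximated away from $U$
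and on $K$, while all other observed entries are zero. The next lemma
turns these zeros into idle components.

\begin{lemma}\label{lem:read}
Suppose that $\Omega$ is not obstructed at rank $R$ and that
$\mathsf P(U,K)$ holds. Then every $\bM$ in a dense subset of
$\cF_{\Omega_U}$ has a rank-$R$ factorization vanishing on $U$, with
components $r(e)$, $e\in K$, such that:
\begin{enumerate}[label=(\roman*)]
\item $r(e)$ is idle at both ends of $e$;
\item $r(e)\ne r(f)$ whenever an edge of $\Omega\setminus K$ joins an end
of $e$ to an end of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The face $\cF_{\Omega_U\cup K}$ lies in $\cC_R$ and the mask is not
obstructed. So the points of $\cS_R$ are dense in this face. Take a
factorization of such a point. For $e\in K$, choose a component $r(e)$
that is positive at both ends of $e$.

If $x\in e$ and $y\notin U$ is a neighbor of $x$, the entry $xy$ is zero,
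so $a_{r(e)}(y)=0$. An edge as in (ii) also carries a zero, which is
impossible if $r(e)=r(f)$. Finally, set all components to zero on $U$.
This leaves the entries in $\Omega_U$ unchanged, erases the others and
gives (i).
\end{proof}

Let $\Omega$ be connected and incomplete. Take the first four vertices of
a shortest path from a row to a column not adjacent to it. This gives
rows $i_1,i_2$ and columns $j_1,j_2$ with
\begin{equation}\label{eq:path}
 i_1j_1,\ i_2j_1,\ i_2j_2\in\Omega,\qquad i_1j_2\notin\Omega ,
\end{equation}
which is the pattern \eqref{eq:basic}. Set $Q=\{i_1,j_1,i_2,j_2\}$.

\begin{proposition}\label{prop:main}
If $\Omega$ is connected, incomplete and not obstructed at rank $R$, then
$\mathsf P(Q,\{i_1j_1,i_2j_2\})$ holds.
\end{proposition}

\begin{proof}
We first establish four rules, in which all named vertices belong to $U$.
Each is proved in the same way. We apply Lemma~\ref{lem:read} to the
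hypothesis, and then add stars with arbitrary positive values using
Lemma~\ref{lem:star}. This puts a dense subset of the new face in
$\cC_R$. Since $\cC_R$ is closed, it contains the whole face.

\smallskip\noindent\textbf{Rule 1 (moving one edge).}
\emph{$\mathsf P(U,\{xy\})$ implies $\mathsf P(U,K)$ for every set $K$ of
edges joining $x$ to vertices of $U$.}

Indeed, some component is idle at $x$, and we add a star supported on
$K$.

\smallskip\noindent\textbf{Rule 2 (duplicating an edge).}
\emph{If $Q\subset U$, then $\mathsf P(U,\{i_1j_1\})$ implies
$\mathsf P(U,\{i_1j_1,i_2j_2\})$.}

Rule 1 at $j_1$ gives $\mathsf P(U,\{i_1j_1,i_2j_1\})$. So some component
is idle at $i_1$ and some component is idle at $i_2$. Add the edge
$i_1j_1$ as a star at $x=i_1$, and the edge $i_2j_2$ as a star at
$z=i_2$. Case (c) applies because $i_1j_2\notin\Omega$.

\smallskip
In the last two rules, $xy$ and $zw$ are disjoint edges, labeled so that
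$x$ and $z$ are on the same side. When Lemma~\ref{lem:read} is applied to
$\mathsf P(U,\{xy,zw\})$, its assertion (ii) gives
\begin{equation}\label{eq:alt}
 r(xy)\ne r(zw)\qquad\text{or}\qquad xw\notin\Omega .
\end{equation}

\noindent\textbf{Rule 3 (moving one of two edges).}
\emph{$\mathsf P(U,\{xy,zw\})$ implies $\mathsf P(U,\{xy',zw\})$ for
every neighbor $y'\in U\setminus\{w\}$ of $x$.}

Add $xy'$ as a star at $x$ and $zw$ as a star at $z$. By \eqref{eq:alt},
case (a) or case (c) applies.

\smallskip\noindent\textbf{Rule 4 (filling a row or column).}
\emph{$\mathsf P(U,\{xy,zw\})$ implies
$\mathsf P(U\setminus\{x\},\{zw\})$.}

The set $\Omega_{U\setminus\{x\}}$ consists of $\Omega_U$ and the edges
from $x$ to $V\setminus U$. Add these edges as a star at $x$. This time,
add $zw$ as a star at $w$. By \eqref{eq:alt}, case (a) or case (b)
applies to the vertices $x$ and $w$.

\smallskip\noindent\textbf{Iteration.}
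Call $U$ \emph{good} if $Q\subset U$, the subgraph induced on $U$ is
connected, and $\mathsf P(U,\{e\})$ holds for some edge $e$ of this
subgraph. The set $V$ is good, because an array with a single positive
entry has rank one.

Let $U$ be good. Rule 1 and connectedness give
$\mathsf P(U,\{i_1j_1\})$. Rule 2 then gives
$\mathsf P(U,\{i_1j_1,i_2j_2\})$. If $U=Q$ we are done.

Otherwise choose $x\in U$ at maximal distance from $Q$ in the induced
subgraph. Let $x_0,x_1,\dots,x_k=x$ be a shortest path from $Q$ to $x$ in
that subgraph, so that only $x_0$ lies in $Q$. One of our two edges
contains $x_0$; call the other one $f$. By Rule 3, the first edge can be
replaced successively by $x_0x_1,x_1x_2,\dots,x_{k-1}x_k$, all of which
are disjoint from $f$. Rule 4 now gives
$\mathsf P(U\setminus\{x\},\{f\})$.

No shortest path from $Q$ to another vertex of $U$ passes through $x$.
Hence $U\setminus\{x\}$ induces a connected subgraph, and it is good.
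After finitely many steps we reach $U=Q$.
\end{proof}

\subsection{Proofs of the results on matrices}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:read} to the conclusion of
Proposition~\ref{prop:main}. The edge $i_2j_1$ forces the two components
to differ. After renumbering, every $\bM$ in a dense subset of
$\cF_{\Omega_Q}$ has a factorization satisfying
\begin{itemize}
\item[$(*)$] all components vanish on $Q$, component $1$ is idle at $i_1$
and $j_1$, and component $2$ is idle at $i_2$ and $j_2$.
\end{itemize}
Note that any element of $\rset_+^\Omega$ is the sum of an array
supported on $\Omega_Q$ and of four stars, one at each vertex of $Q$.

\smallskip\noindent\textbf{Proof of (i).}
Use the last assertion of Lemma~\ref{lem:star} to add the stars at
$i_1,j_1$ in component $1$, and those at $i_2,j_2$ in component $2$. The
two modifications concern different components and do not interact. We
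obtain convergence at all observed entries except $e=i_1j_1$ and
$f=i_2j_2$.

\smallskip\noindent\textbf{Proof of (ii).}
By case (a) and density, $\cC_R$ contains the sum of any non-negative
array supported on $\Omega_Q$, any star at $j_1$ and any star at $i_2$.
By case (b), applied to the zero factorization of rank one, $\cC_1$
contains the sum of any star at $i_1$ and any star at $j_2$. Hence
$\cC_{R+1}=\rset_+^\Omega$.

\smallskip\noindent\textbf{Proof of (iii).}
Let $E$ be the linear space of real families $(a_r(x))$ satisfying
$(*)$. The polynomial map $E\to\rset^{\Omega_Q}$ given by
\eqref{eq:model} has an image of full dimension. By Sard's theorem, its
differential is onto at some point of $E$. Modify this point by setting
\[
 a_1(i_1)=a_1(j_1)=a_2(i_2)=a_2(j_2)=1 .
\]
At the new point, consider the differential of the map from all real
factors to the entries in $\Omega\cup\{i_1j_2\}$. Split these entries
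into three groups, according to whether they have zero, one or two
vertices in $Q$.

Directions in $E$ produce every variation of the first group and leave
the other two fixed. An entry of the second group is $xy$, with
$x\in\{i_k,j_k\}$ and $y\notin Q$. Varying $a_k(y)$ changes this entry,
and no other entry of the second or third group. An entry of the third
group is $i_kj_l$. Varying $a_k(j_l)$ changes this entry and no other
entry of that group.

The differential is thus block triangular and onto, so its rank is
$|\Omega|+1$. This rank is at most the dimension $R(I_1+I_2-R)$ of the
set of matrices of rank at most $R$.

\smallskip\noindent\textbf{Proof of (iv).}
Suppose that all degrees are at least $R+2$. Delete $i_1$ and $j_2$. The
remaining graph has edge set $\Omega'=\Omega_{\{i_1,j_2\}}$ and minimum
degree at least $R+1$. Let $v$ be its number of vertices, and let $K$ be
a maximum matching, of size $k\le v/2$. By K\H{o}nig's theorem, there are
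$v-k$ pairwise non-adjacent vertices. Therefore $T=\Omega'\setminus K$
satisfies
\[
 |T|\ge(R+1)(v-k)-k\ge R(v-k).
\]
The proof of (ii) shows that $\cF_T\subset\cC_R$. Since the mask is not
obstructed, $\cS_R\cap\cF_T$ has dimension $|T|$.

However, in a factorization of a point of $\cF_T$, each component
vanishes at an end of each edge of $K$. There are finitely many choices
of these ends. For each choice, a rank-one term depends on at most $v-k$
parameters. It is unchanged when its two factors are rescaled inversely,
so it ranges over a set of dimension at most $v-k-1$. Hence
$|T|\le R(v-k-1)$, a contradiction.

\smallskip
The last sentence of the theorem follows from Lemma~\ref{lem:obs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
For $R\ge\rho$, the set $\cS_R=\rset_+^\Omega$ is closed. For
$\beta\le R<\rho$, it is a proper dense subset of $\rset_+^\Omega$, so it
is not closed. For $R\le\beta-2$, use Theorem~\ref{thm:main}(ii) and
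Lemma~\ref{lem:obs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compl}]
The mask is connected. Otherwise, multiplying the row factors of one
connected component by $t$, and its column factors by $1/t$, would give
infinitely many completions. Moreover, finite generic fibers require
$|\Omega|\ge R(I_1+I_2-R)$. Now apply Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $\Omega'$ be the remaining mask, and choose \eqref{eq:path} inside
it. We partition its vertices into sets $V_1\supset\{i_1,j_1\}$ and
$V_2\supset\{i_2,j_2\}$, each inducing a connected subgraph, so that no
row of $V_1$ is adjacent to a column of $V_2$. To do so, start from these
two pairs and repeatedly assign a vertex adjacent to those already
assigned. A row goes to $V_2$ if it has a neighbor there, and to $V_1$
otherwise. A column goes to $V_1$ if it has a neighbor there, and to
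$V_2$ otherwise.

For positive vectors $u,v$ with $u_{i_2}=v_{j_1}=1$, and for
$t\in\rset$, define an array on $\Omega'$ by
\[
 G_{ij}(u,v,t)=\begin{cases}
 u_iv_j&\text{if $i,j$ lie in the same part,}\\
 t\,u_iv_j&\text{if $i\in V_2$ and $j\in V_1$.}
 \end{cases}
\]
We recover $u,v$ smoothly from the entries on spanning trees of the two
parts, and $t=G_{i_2j_1}$. These arrays thus form an embedded smooth
manifold. For $t>0$ they are restrictions of positive rank-one matrices.

Let $\bG_0=\bG(\mathbf1,\mathbf1,0)$. Suppose that a real matrix of rank
at most one has a restriction close to $\bG_0$. Then its factors have no
zero coordinate. Normalizing them separately on the two parts shows that
the restriction is $\bG(u,v,t)$, with $u,v$ close to $\mathbf1$ and
$t\ne0$ small. Its entry at $i_1j_2$ is $u_{i_1}v_{j_2}/t$.

Let $D_1,D_2$ be the deleted rows and columns. Choose a matrix
$\bB_0=\mathbf P_1\mathbf P_2^\top$, where $\mathbf P_1,\mathbf P_2$ are
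positive with $R-1$ columns and the $D_1\times D_2$ block of $\bB_0$ is
invertible. Let $\bM_0$ be the restriction of $\bB_0$ to $\Omega$, plus
$\bG_0$ extended by zero. It is strictly positive. For $\bM$ near
$\bM_0$, set
\[
 \bB(\bM)=\bM_{\cdot,D_2}\,\bM_{D_1,D_2}^{-1}\,\bM_{D_1,\cdot}\,,
\]
and let $\Sigma(\bM)$ be the restriction of $\bM-\bB(\bM)$ to $\Omega'$.
After a fixed change of basis, the factors $\bM_{\cdot,D_2}$ and
$\bM_{D_1,D_2}^{-1}\bM_{D_1,\cdot}$ are close to $\mathbf P_1$ and
$\mathbf P_2^\top$. So $\bB(\bM)$ has non-negative rank at most $R-1$.

The entries outside $\Omega'$, together with $\Sigma(\bM)$, are smooth
local coordinates. Hence the arrays near $\bM_0$ for which $\Sigma(\bM)$
has the form $\bG(u,v,t)$ make up a smooth manifold $\cN$. We claim that,
near $\bM_0$,
\begin{equation}\label{eq:half}
 \cS_R=\cN\cap\{t>0\}.
\end{equation}
The inclusion $\supset$ follows from the above. Conversely, let $\bZ$ be
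a non-negative completion of $\bM$ of rank at most $R$. Its Schur
complement $\bZ-\bB(\bM)$ has rank at most one. So $\bM\in\cN$, with
$t\ne0$ small. The inequality
$Z_{i_1j_2}=B_{i_1j_2}(\bM)+u_{i_1}v_{j_2}/t\ge0$ then forces $t>0$.

Use the weighted inner product on $\rset^\Omega$. By the tubular
neighborhood theorem, each $\bX$ close to $\bM_0$ has a unique point
$\pi(\bX)\in\cN$ near $\bM_0$ such that $\bX-\pi(\bX)$ is normal to
$\cN$. The map $\pi$ is continuous and is the identity on $\cN$. So the
data close to $\bM_0$ with $t(\pi(\bX))<0$ form a non-empty open set of
positive arrays.

Since $\bM_0\in\cC_R$, a nearest point of $\cS_R$ to such an $\bX$ would
be within $2\|\bX-\bM_0\|$ of $\bM_0$. By \eqref{eq:half}, it would be a
local minimizer of the distance on $\cN$ with $t>0$. It would therefore
equal $\pi(\bX)$, a contradiction.
\end{proof}

\subsection{Proofs of the results on tensors}
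\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Suppose that $\Omega$ is not obstructed at rank $R$. We prove that
$\cC_R=\rset_+^\Omega$ by induction on $|\Omega|$, the empty case being
trivial. The characterization then follows as in
Corollary~\ref{cor:class}.

Let $x$ be a vertex of some observed entry. Let $K$ be the set of
observed entries containing $x$, and let $U$ be the set of their
vertices. Call the entries of $\Omega\setminus(\Omega_U\cup K)$
\emph{outer}. The absence of short cycles has three consequences:
\begin{itemize}
\item two entries of $K$ share only $x$;
\item an outer entry has exactly one vertex in $U$;
\item two outer entries share no vertex outside $U$.
\end{itemize}
By Lemma~\ref{lem:obs}(ii), $\Omega_U$ is not obstructed. By induction,
factorizations vanishing on $U$ approximate all non-negative data on
$\Omega_U$.

Take such a factorization and numbers $t_e>0$, $e\in K$. In the first
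component, put $\eps^{-(N-1)}$ at $x$ and $\eps t_e$ at the other
vertices of each $e\in K$. The entry $e$ becomes $t_e^{N-1}$, the outer
entries are $O(\eps)$, and the entries in $\Omega_U$ do not change. Thus
$\cF_{\Omega_U\cup K}\subset\cC_R$, and the points of $\cS_R$ are dense
in this face.

Take one of these points $\bM$, with a factorization. For $e\in K$,
choose a component $r(e)$ that is positive at all vertices of $e$. Let
$g$ be an outer entry, and let $e\in K$ be the unique entry that it
meets. Since $M_g=0$, component $r(e)$ vanishes on a non-empty set $Z_g$
of vertices of $g\setminus U$, and is positive on the rest of $g$. The
sets $g\setminus U$ are pairwise disjoint.

Now prescribe any positive values on the outer entries, and redefine the
factors on $U$ as follows. Put $\eps^{N-1}$ at $x$ in every component. At
each $y\in e\setminus\{x\}$ with $e\in K$, put
$\eps^{-1}M_e^{1/(N-1)}$ in component $r(e)$ and zero in the others. The
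entries of $K$ keep their values.

Only component $r(e)$ can contribute to an outer entry $g$ that meets
$e$. Give this component a common positive value on $Z_g$, chosen so that
$g$ takes its prescribed value. These choices do not interfere with each
other, and the values tend to zero with $\eps$. The entries in $\Omega_U$
therefore converge to those of $\bM$. Hence $\cC_R$ contains a dense
subset of $\rset_+^\Omega$, and so all of it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\textbf{Case $p\ge I^{-1/2}$.}
Consider the $I^{N-2}$ matrix slices in the first two modes. In one
slice, a set of $k\le I$ vertices is joined to its complement by at least
$kI/2$ potential edges. The probability that the slice is disconnected is
therefore at most $\sum_{k\ge1}(2I)^k\exp(-pkI/2)$.

By this estimate, Chernoff's bound and a union bound, with probability
tending to one every slice is connected and has at least
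$pI^2/2\ge2RI$ entries. Since $(1-p)I^N\to\infty$, with probability
tending to one some slice is also incomplete. That slice is obstructed by
Theorem~\ref{thm:main}(iii), and Lemma~\ref{lem:obs}(ii) applies.

\smallskip\noindent\textbf{Case $p<I^{-1/2}$.}
Let $J$ be the least positive integer with
$D:=pJ^{N-1}\ge(1+\delta)NR$. Then $I^{1/(2N-2)}\le J\le I$ and
$D=O(R)$, so $D^4=o(J)$. Restrict the mask to $\{1,\dots,J\}^N$. With
probability tending to one, it has $(1+o(1))DJ$ entries there.

Delete all vertices of all entries that lie on a cycle of length at most
four in this restricted mask. The entries of a cycle of length $\ell$
span at most $\ell(N-1)$ vertices. Consequently every lost entry belongs
to a family of $\ell\le5$ observed entries spanning at most $\ell(N-1)$
vertices. The expected number of such families is
\[
 \sum_{\ell=2}^5O\big(J^{\ell(N-1)}p^\ell\big)=O(D^5)=o(DJ).
\]
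By Markov's inequality, with probability tending to one more than $NRJ$
entries remain. The model has at most $NRJ$ parameters on the remaining
mask, so $R$ is below its approximate interpolation rank. That mask has
no short cycle. We conclude by Theorem~\ref{thm:girth} and
Lemma~\ref{lem:obs}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
In each penalized mode, let $\mathbf z^{(n)}$ be a positive vector with
$\mu_n(\mathbf z^{(n)})=0$. Every non-negative null vector of $\mu_n$ is
a multiple of it. Otherwise, subtracting the largest possible multiple of
$\mathbf z^{(n)}$ would leave a non-zero non-negative null vector with a
zero coordinate, contrary to (AC).

Take $\bM\in\cC_R\setminus\cS_R$ for the mask $\Omega^{\balpha}$. Define
$\bX$ on $\Omega$ as the outer product of $\bM$ and the vectors
$\mathbf z^{(n)}$. Approximating $\bM$, with all penalized factors equal
to $\mathbf z^{(n)}$, shows that $\inf f_{\bW,\balpha}=0$.

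At a zero of the criterion, each non-zero term has its penalized factors
proportional to the $\mathbf z^{(n)}$. Dividing by these positive vectors
gives a rank-$R$ factorization of $\bM$ on $\Omega^{\balpha}$, a
contradiction. The last assertion follows from
Theorem~\ref{thm:main}(iii) and \cite[Theorem~III.1]{DRJP22}.
\end{proof}

\end{document}
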